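# Limits of reset-free encodings against noise-induced barren plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Pauli noise with parameter $q<1$ flattens the landscape of a depth-$L$ variational circuit exponentially in $L$, at a guaranteed rate that does not grow with the width. We ask whether a noisy circuit can decay this slowly while reproducing a prescribed $m$-qubit landscape. We allow any encoding into $n$ noisy qubits whose layers are unital (so there are no resets) and read the parameters one layer at a time. We bound the gap that it keeps between the ideal maxima and minima, for fixed $q$.

When the ideal layers range over all $m$-qubit unitaries, $m\le n\le 2^{o(m)}$ and $L/\log n\to\infty$, the gap is at most $2^{-(\kappa-o(1))mL}$, where $\kappa=\min\{1,\log_3(1/q)\}$. For depolarizing noise this exponent is exact when $q\le1/3$, and is always at least 84% of the true one. With $O(4^m)$ qubits the width dependence of the rate disappears. For one-dimensional brickwork circuits with a parity cost, the optimal gap is $\exp[-\Theta(mL/\log(n/m))]$ when $4m\le n\le2^m$ and $L$ exceeds a large multiple of $\log n$. Our constructions are randomized and use layers of unrestricted complexity.

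## I. Introduction

How much of a variational landscape survives on hardware that cannot remove entropy? Wang et al. [1] showed that local Pauli noise causes a Noise-Induced Barren Plateau (NIBP). For normalized observables and generators, every partial derivative of an $n$-qubit, $L$-layer cost is $O(\sqrt n\,q^{cL})$, with $c=1/(2\ln2)$. Their layers are arbitrary unitaries, so the bound also covers encoded circuits.

The exponent can be improved by at most a constant factor, since one idle qubit retains a gradient of order $q^L$. Noisy random circuits likewise approach the uniform distribution no faster than $e^{-O(L)}$ [2]. These signals, however, need not carry the landscape that one wants to optimize.

For scrambling circuits, Quek et al. [3] and Tsubouchi et al. [4] proved error-mitigation costs exponential in width times depth. These are the results closest to ours. They assume that the physical qubits undergo the scrambling circuit, so they do not constrain an encoded version of it. General bounds that permit changes to the circuit are exponential in the depth alone [4, 5]. The distinction matters: under weak noise, encoding restores the whole signal without resets if the number of qubits grows roughly exponentially with the depth [6]. This leaves open whether polynomially many ancillas could bring a useful landscape up to the $e^{-O(L)}$ level permitted by Ref. [1].

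In this work we show that, in general, they cannot. Our main result (Theorem 1) is a volume law, meaning decay exponential in the logical width times the depth. It concerns the ansatz with unrestricted layers and holds beyond depth $O(\log n)$. It applies to every unital, layer-by-layer encoding with subexponentially many qubits. We then give constructions that limit further improvement. The exponent is nearly attained without any encoding (Corollary 2), and the law fails with exponentially many qubits (Theorem 2). For brickwork circuits on a line, polynomially many ancillas divide the exponent by a logarithm, and this is optimal (Theorem 3).

We first present the framework and results. The Methods outline the arguments, and the Supplementary Notes contain the complete proofs.

## II. Results

### A. General framework

An *ideal ansatz* on $m$ qubits has the form
$$V(\boldsymbol\theta)=V_L(\theta_L)\cdots V_1(\theta_1),\qquad C(\boldsymbol\theta)=\langle0^m|V^\dagger OV|0^m\rangle ,$$
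where $O$ is a non-identity Pauli string. In the *unrestricted ansatz*, $V_l=\theta_l$ ranges over $SU(2^m)$. Up to phases, every ansatz is a restriction of this one.

We use the noise model of Ref. [1]. The channel $\mathcal N$ acts independently on each of $n$ physical qubits by $\sigma\mapsto q_\sigma\sigma$ for $\sigma\in\{X,Y,Z\}$. We assume that $q=\max_\sigma|q_\sigma|$ lies in $(0,1)$.

An *implementation* of the ansatz is a noisy cost
$$\widetilde C(\boldsymbol\theta)=\mathbb E_\xi\operatorname{Tr}\!\Big[\widetilde O^\xi\,\big(\mathcal N\circ\mathcal U^\xi_L(\theta_L)\circ\cdots\circ\mathcal N\circ\mathcal U^\xi_1(\theta_1)\circ\mathcal N\big)(\rho^\xi)\Big].\tag{1}$$
Here $\xi$ is a classical random seed independent of $\boldsymbol\theta$, $\rho^\xi$ is any $n$-qubit state, and $\widetilde O^\xi$ is any observable with $\|\widetilde O^\xi\|_\infty\le1$. Each $\mathcal U_l^\xi(\theta_l)$ is a unital channel, with arbitrary measurable dependence on $\xi$ and $\theta_l$.

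Equation (1) extends the noisy cost of Ref. [1]. It includes randomized compiling, signed averages over circuits, and joint measurements on several copies. It also includes coherent error correction with ancillas that are present from the start, since one "layer" may be a long noisy subcircuit. It excludes resets, fresh qubits, and recorded mid-circuit measurements. Some restriction on access to $\boldsymbol\theta$ is needed, because otherwise the last layer could simply prepare a qubit with polarization $C(\boldsymbol\theta)$.

We measure the useful signal by the *contrast*
$$\Gamma=\tfrac12\Big(\inf_{C(\boldsymbol\theta)=1}\widetilde C(\boldsymbol\theta)-\sup_{C(\boldsymbol\theta)=-1}\widetilde C(\boldsymbol\theta)\Big),$$
and write $\Gamma^*$ for its supremum over $n$-qubit implementations. Positive contrast only requires that ideal minima score better than ideal maxima. If a rescaling $(\widetilde C-b)/\lambda$, with $\lambda>0$, approximates $C$ everywhere to within $1/2$, then $\lambda\le2\Gamma$.

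An implementation is *faithful with visibility $\lambda$* if $\widetilde C=\lambda C$ identically, with $\lambda>0$. In that case $\Gamma=\lambda$. All our constructions are faithful. Throughout, we set
$$L_0=\left\lceil\frac{\ln(4n)}{\ln(1/q)}\right\rceil,\qquad\kappa=\min\{1,\log_3(1/q)\}.$$

### B. General analytical results

Our main result says that the average noisy cost hardly depends on which state the ideal circuit prepares.

**Theorem 1 (Volume law).** *Consider any $n$-qubit implementation of the unrestricted ansatz with $L>L_0$. Draw the layers independently from the Haar measure, and let $\psi_L$ be the ideal output state. For every pure state $\psi$,*
$$\big|\,\mathbb E[\widetilde C\mid\psi_L=\psi]-\mathbb E[\widetilde C]\,\big|\le\varepsilon:=\sqrt2\left(\frac{(4n)^5}{2^m}\right)^{\kappa(L-L_0-1)}.$$
*In particular, $\Gamma^*\le\varepsilon$.*

For fixed $q\ge1/3$ and $n=2^{o(m)}$, each additional layer multiplies this bound by $q^{(\log_32-o(1))m}$, where $\log_32\approx0.63$. The corresponding factor for the raw gradient in Ref. [1] is $q^c$. For polynomial $n$, the contrast is exponentially small in $m$ already at depth $L_0+2=O(\log m)$.

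The theorem also bounds the average progress that a noisy gradient step makes on the ideal cost. Let $\nabla$ collect the derivatives along $V_l\mapsto e^{-itP}V_l$, over all layers $l$ and non-identity Pauli strings $P$.

**Corollary 1 (Useful part of the gradient).** *In the setting of Theorem 1, if $\widetilde C$ is continuously differentiable, then*
$$\big|\mathbb E[\nabla\widetilde C\cdot\nabla C]\big|\le\sqrt{2^m+1}\;\varepsilon\;\mathbb E|\nabla C|^2 .$$

**Remark 1 (Layers of polynomial size).** For $n=\mathrm{poly}(m)$ and $L>L_0$, there is an ansatz with $\mathrm{poly}(m)$ nearest-neighbor gates per layer whose faithful $n$-qubit implementations all satisfy $\lambda\le3\cdot2^{3m/2}\varepsilon$.

**Remark 2 (Look-ahead).** If $\mathcal U_l$ may depend on $\theta_{l-k},\dots,\theta_{l+k}$, the contrast bound of Theorem 1 holds with $\lfloor L/(2k+1)\rfloor$ in place of $L$, provided this number exceeds $L_0$.

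We next ask how much stronger Theorem 1 could be. Part (a) below is the standard twirl [7].

**Proposition 1 (Small implementations).** *The unrestricted ansatz has faithful implementations*

*(a) on $m$ qubits, for depolarizing noise $q_X=q_Y=q_Z=q$, with $\lambda=\Big(\frac{(1+3q)^m-1}{4^m-1}\Big)^{L+1}$;*

*(b) on one qubit, for any of our noise models, with $\lambda\ge q\,2^{-m/2}\big(q\,2^{-m}/\sqrt3\big)^L$.*

**Corollary 2 (The optimal exponent).** *Fix depolarizing noise. Let $m\to\infty$ with $m\le n\le2^{o(m)}$ and $L/\log n\to\infty$. For the unrestricted ansatz,*
$$\kappa-o(1)\le\frac{\log_2(1/\Gamma^*)}{mL}\le\min\Big\{1,\log_2\frac4{1+3q}\Big\}+o(1).$$
*The two constants are equal for $q\le1/3$. For every $q$, the first is at least $\frac43\log_32>0.84$ times the second.*

Thus, for weak noise in this regime, no encoding saves more than 16% of the exponent of the twirled, unencoded circuit. The restriction on $n$ cannot be dropped.

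**Theorem 2 (Exponentially many qubits).** *For every $q'\in(0,q)$ there is an integer $r$, depending only on $q'/q$, such that for all $m$ and $L$ the unrestricted ansatz has a faithful implementation on $r4^m$ qubits with $\lambda\ge6^{-m}(q')^{L+2}/r$.*

The number of qubits here is independent of the depth. After a one-time loss, every landscape can therefore decay almost as slowly as an idle qubit.

The cost (1) is an expectation value. An exponential dependence on the width persists when the outcomes are processed arbitrarily.

**Proposition 2 (Adaptive post-processing).** *Fix $q$, and let $n=2^{o(m)}$ and $L\ge2L_0$. Suppose a procedure accesses an unknown $\boldsymbol\theta$ only through $s$ runs of $n$-qubit implementations of the unrestricted ansatz. Each run may depend on earlier outcomes and ends in any measurement with at most $2^n$ outcomes. If the procedure outputs $C(\boldsymbol\theta)$ with probability at least $3/4$ whenever $C(\boldsymbol\theta)=\pm1$, then $s\ge2^{(1/6-o(1))m}$.*

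### C. Application-specific analytical results

We now consider a hardware-efficient example. In the *brickwork ansatz*, the logical qubits lie on a line. Layer $l$ applies freely parameterized two-qubit gates to the pairs $(j,j+1)$ with $j\equiv l\pmod 2$, and free single-qubit gates to unpaired qubits.

**Theorem 3 (Brickwork ansatz).**

*(a) Let $O=Z^{\otimes m}$, $n\ge m$ and $L\ge L_0$. Then*
$$\Gamma^*\le\sqrt2\;3^m\,\max\Big\{e^{-m/4},\;q^{\,m/(2\ln(6n/m))}\Big\}^{L-L_0}.$$
*For the local observable $O=Z_1$ and $L\ge L_0+m$, the same bound holds with $L-m$ in place of $L$.*

*(b) For every $O$ and every integer $b\ge1$, there is a faithful implementation on at most $4^bm$ qubits with*
$$\lambda\ge6^{-m}\,(q/96)^{\lceil m/b\rceil(L+2)}.$$

**Corollary 3 (Optimal use of ancillas).** *For each $q$ there is a constant $A$ with the following property. Let $4m\le n\le2^m$. If $O=Z^{\otimes m}$ and $L\ge A\ln n$, or if $O=Z_1$ and $L\ge2m+A\ln n$, then the brickwork ansatz has*
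$$\Gamma^*=\exp\!\left[-\Theta\!\left(\frac{mL}{\ln(n/m)}\right)\right],$$
*with implied constants depending only on $q$. The same holds for the best faithful visibility.*

A constant qubit overhead thus leaves a full volume law. With $n=m^2$ qubits the exponent falls by a factor $\Theta(\log m)$, and no larger polynomial improves its order.

## III. Discussion

The depth-only exponent of Ref. [1] has the right order for the raw gradient. For the two ansatzes studied here, the useful signal decays much faster under every polynomial-size implementation of the form (1). Theorem 2 and Theorem 3(b) show that both qualifications in our bounds, the limit on $n$ and the logarithm in one dimension, are necessary.

The constructions establish what is possible in the model of Ref. [1], supplemented by classical randomness. They are not practical algorithms. Their layers may be very complex, and all except Proposition 1(a) act classically on the physical qubits. The impossibility results permit such layers too, so they also apply to ordinary gate-based implementations of the form (1). They make no claim about non-unital noise or about depths below $L_0$.

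We have not determined the exact exponent for $q>1/3$. As $q\to1$, the optimal factor per layer in Corollary 2 is $q^{\beta m}$ with $\beta$ between $\log_32$ and $3/4$. We also leave open the analogue of Corollary 3 in higher dimensions.

## IV. Methods

### A. Outline of the upper bounds

After $L_0$ layers, the physical state has purity within a constant factor of that of the maximally mixed state. The remaining evolution can then be studied in Hilbert–Schmidt norm. Purity bounds and damping by Pauli weight are also used in classical simulation [8, 9].

We follow the ideal and physical systems together through $T=\mathbb E[\pi(V)\otimes\mathcal U(V)]$, where $\pi$ is a representation. This is the Fourier operator of randomized benchmarking [10]. The key step concerns the value $q=1/3$. There, the expansion used in classical shadows [11] turns every unital layer into a coupling of two uniform distributions on $6^n$ points. So few points cannot follow a Haar-random rotation in dimension $2^m$. We quantify this by hypercontractivity, in the spirit of Klartag and Regev [12], and reach weaker noise by complex interpolation.

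For brickwork circuits we instead compare dimensions, as in work on approximate representations [13].

### B. Outline of the constructions

We store a real vector in the weight-one polarizations of many bits, and rotate it approximately by rounding Gaussians. Kilian's randomization of group products [14] makes the average result exactly proportional to the desired one. On a line, we do this separately for blocks of $b$ logical qubits and join the blocks by gate cutting [15].

# Supplementary Information

## Supplementary Note 1 - Preliminaries

### A. Definitions

Put $d=2^m$. Let $\mathcal H$ be the space of $n$-qubit operators with inner product $\langle A,B\rangle=2^{-n}\operatorname{Tr}A^\dagger B$. Unmarked norms are Hilbert-space norms or the induced operator norms. Pauli strings form an orthonormal basis. Define the weight operator by $WP=|P|P$, where $|P|$ counts non-identity factors.

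Unital channels are contractions on $\mathcal H$, by the Kadison–Schwarz inequality. Moreover,
$$\mathcal N=q^{W/2}\,\mathcal D\,q^{W/2}=\mathcal D\,q^W\tag{2}$$
for a contraction $\mathcal D$ that is diagonal in the Pauli basis.

Our bounds on averages are linear in $\widetilde C$. We therefore prove them for a fixed seed and omit $\xi$. Define
$$f_0=2^n\rho,\qquad f_l=\mathcal U_l(\theta_l)\,\mathcal Nf_{l-1}.$$
Then $\widetilde C=\langle\widetilde O,\mathcal Nf_L\rangle$, and $\|\widetilde O\|\le1$.

Let the $\theta_l$ be independent, and let $\pi$ be a unitary representation, on a Hilbert space $\mathcal E$, of a group containing the sampled layers. The *transfer operators*
$$T_l=\mathbb E\big[\pi(V_l)\otimes\mathcal U_l(\theta_l)\big]$$
are contractions on $\mathcal E\otimes\mathcal H$. The operators $W$ and $\mathcal N$ act on the second factor.

### B. Useful lemmas

**Supplementary Lemma 1 (Purity).** *For all parameters, $\|f_{L_0}\|\le\sqrt2$.*

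*Proof.* For a state $\rho$, let $D_2(\rho)=\log_2\|2^n\rho\|^2\in[0,n]$. Supplementary Lemma 6 of Ref. [1], derived there from Ref. [16], states that $D_2(\mathcal N\rho)\le q^{1/\ln2}D_2(\rho)$. Unital channels do not increase $D_2$. Hence $\log_2\|f_{L_0}\|^2\le nq^{L_0}\le1$. ∎

**Supplementary Lemma 2 (Correlations).** *If $L\ge L_0$ and $u,v\in\mathcal E$ have norm at most one, then*
$$\big|\mathbb E[\langle v,\pi(V)u\rangle\,\widetilde C]\big|\le\sqrt2\,\|\mathcal NT_L\cdots\mathcal NT_{L_0+1}\mathcal N\|.$$

*Proof.* Let $F_l=\mathbb E[\pi(V_l\cdots V_1)u\otimes f_l]$. Independence gives $F_l=T_l\mathcal NF_{l-1}$. The expectation in the statement equals $\langle v\otimes\widetilde O,\mathcal NF_L\rangle$, and $\|F_{L_0}\|\le\sqrt2$. ∎

**Supplementary Lemma 3 (Interpolation).** *If $\|T\|\le1$, $a,b\in(0,1]$ and $t\in[0,1]$, then $\|a^{tW}Tb^{tW}\|\le\|a^WTb^W\|^t$.*

*Proof.* The function $z\mapsto a^{zW}Tb^{zW}$ is analytic and bounded on $0\le\operatorname{Re}z\le1$. Imaginary powers are unitary, so its norms on the two boundary lines are $\|T\|$ and $\|a^WTb^W\|$. Apply the three-lines theorem to its matrix elements. ∎

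**Supplementary Lemma 4 (Reduction to a classical coupling).** *Let $T=\mathbb E[\pi(V)\otimes\mathcal U]$, where the unital channel $\mathcal U$ is arbitrarily correlated with $V$. Then*
$$\|3^{-W/2}\,T\,3^{-W/2}\|\le6\sup_{\|u\|=\|v\|=1}\big(\mathbb E|\langle v,\pi(V)u\rangle|^{2n}\big)^{1/2n}.$$

*Proof.* Let $x=(x_1,\dots,x_n)$ have independent entries, uniform on the six signed coordinate vectors of $\mathbb R^3$. Label the coordinates by $X,Y,Z$. For a Pauli string $P$, put $x_P=\prod_{j:P_j\ne I}(x_j)_{P_j}$. Then
$$\mathbb E_x[x_Px_Q]=3^{-|P|}\delta_{PQ},\qquad\omega_x:=\sum_Px_PP=\bigotimes_j(I+x_j\cdot\boldsymbol\sigma)\ge0,\qquad\mathbb E_x\omega_x=I.$$
For $F=\sum_PF_P\otimes P$, define $\widehat F(x)=\sum_P3^{|P|/2}x_PF_P\in\mathcal E$. The orthogonality relation gives
$$\mathbb E_x\|\widehat F(x)\|^2=\|F\|^2,\qquad3^{-W/2}F=\mathbb E_x[\widehat F(x)\otimes\omega_x].$$

Fix unit vectors $F,G$. For each value of $(V,\mathcal U)$,
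$$\big\langle3^{-W/2}G,(\pi(V)\otimes\mathcal U)3^{-W/2}F\big\rangle=\mathbb E_{x,y}\big[k(x,y)\,\langle\widehat G(y),\pi(V)\widehat F(x)\rangle\big],\tag{3}$$
where $k(x,y)=\langle\omega_y,\mathcal U\omega_x\rangle$. Positivity of $\mathcal U$ gives $k\ge0$. Unitality and trace preservation give $\mathbb E_xk=\mathbb E_yk=1$. By Cauchy–Schwarz,
$$\mathbb E_{x,y}\big[k(x,y)\,\|\widehat G(y)\|\,\|\widehat F(x)\|\big]\le1.$$
Thus the modulus of (3) is at most
$$\max_{x,y}\frac{|\langle\widehat G(y),\pi(V)\widehat F(x)\rangle|}{\|\widehat G(y)\|\,\|\widehat F(x)\|},$$
with zero vectors omitted. This maximum runs over at most $6^{2n}$ fixed pairs of unit vectors and does not involve $\mathcal U$. Bound it by the $\ell_{2n}$ norm, take the expectation over $V$, and apply Jensen's inequality. ∎

Let $\mathcal E_0$ be the space of square-integrable, mean-zero functions on pure states of $\mathbb C^d$, with $(\pi(V)u)(\psi)=u(V^{-1}\psi)$. Give $SU(d)$ the metric $\operatorname{Tr}X^\dagger Y$ and its Laplacian $\Delta$. We use two standard facts.

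* The space $\mathcal E_0$ is the orthogonal sum of the irreducible representations with highest weights $(k,0,\dots,0,-k)$, $k\ge1$ [17]. By the Weyl and Casimir formulas, their dimensions are $d_k=\frac{d+2k-1}{d-1}\binom{d+k-2}{k}^2$, and their matrix coefficients satisfy $-\Delta\phi=2k(k+d-1)\phi$.
* The Ricci curvature of $SU(d)$ is $d/2$. The Bakry–Émery and Gross theorems [18] then give $\|e^{t\Delta}\phi\|_{L^p}\le\|\phi\|_{L^2}$ for $p\ge2$ and $e^{dt}\ge p-1$.

**Supplementary Lemma 5 (Moments).** *For unit vectors $u,v\in\mathcal E_0$ and integers $p\ge2$, the function $\phi(V)=\langle v,\pi(V)u\rangle$ satisfies $\|\phi\|_{L^p}\le2p^5/d$ under the Haar measure.*

*Proof.* Since $|\phi|\le1$, we may assume $2p^5\le d$. The irreducible components obey $\sum_k\|u_k\|\|v_k\|\le1$, so it suffices to treat unit vectors in one component. Schur orthogonality gives
$$\|\phi\|_{L^2}=d_k^{-1/2}\le(2k/d)^k.$$
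If $k\le p$, hypercontractivity with $e^{dt}=p$ gives
$$\|\phi\|_{L^p}\le p^{2k(k+d-1)/d}\|\phi\|_{L^2}\le p^{4k}(2k/d)^k\le(2p^5/d)^k\le2p^5/d.$$
If $k>p$, then $\mathbb E|\phi|^p\le1/d_k\le1/d_p\le(2p/d)^{2p}$, because $d_k$ increases with $k$. This also gives the claim. ∎

## Supplementary Note 2 - Proof of Theorem 1

Take $\mathcal E=\mathcal E_0$. Supplementary Lemmas 4 and 5 give
$$\|3^{-W/2}T_l3^{-W/2}\|\le384n^5/d\le\delta:=(4n)^5/d.$$
It follows that
$$\|q^{W/2}T_l\,q^{W/2}\|\le\delta^\kappa.\tag{4}$$
For $q\ge1/3$ this is Supplementary Lemma 3, since $q=3^{-\kappa}$. For $q<1/3$ it holds because $(3q)^{W/2}$ is a contraction.

Let $\psi_l$ be the ideal state after $l\ge1$ layers. To condition on $\psi_l=\psi$, draw $V_2,\dots,V_l$ from the Haar measure, and draw $V_1$ uniformly among the unitaries that then yield $\psi$. Set
$$F_l(\psi)=\mathbb E[f_l\mid\psi_l=\psi]-\mathbb Ef_l .$$
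Then $F_l\in\mathcal E_0\otimes\mathcal H$. Subtracting the mean is an orthogonal projection, so Supplementary Lemma 1 gives $\|F_{L_0}\|\le\sqrt2$.

Let $l\ge2$. Under the conditioning, $V_l$ is Haar distributed. Given $V_l$, the earlier layers are conditioned on $\psi_{l-1}=V_l^{-1}\psi$. Subtracting the corresponding recursion for the unconditional means, we obtain
$$F_l(\psi)=\mathbb E_V\big[\mathcal U_l(V)\,\mathcal NF_{l-1}(V^{-1}\psi)\big],\tag{5}$$
that is, $F_l=T_l\mathcal NF_{l-1}$.

The state $V^{-1}\psi$ is uniform for every fixed $\psi$. Therefore
$$|\langle\widetilde O,\mathcal NF_L(\psi)\rangle|\le\mathbb E_V\|\mathcal NF_{L-1}(V^{-1}\psi)\|\le\|\mathcal NF_{L-1}\|=\|\mathcal NT_{L-1}\cdots\mathcal NT_{L_0+1}\mathcal NF_{L_0}\|.$$
By (2), each of the $L-L_0-1$ transfer operators has a factor $q^{W/2}$ on both sides. Equation (4) bounds the last norm by $\varepsilon$, which proves the first claim.

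Finally, let $\psi_\pm$ be eigenstates of $O$ with eigenvalues $\pm1$. Then
$$2\Gamma\le\mathbb E[\widetilde C\mid\psi_L=\psi_+]-\mathbb E[\widetilde C\mid\psi_L=\psi_-]\le2\varepsilon.\qquad∎$$

## Supplementary Note 3 - Proofs of Corollary 1 and Remarks 1 and 2

*Corollary 1.* For traceless $A$ we have $\sum_P[P,[P,A]]=2d^2A$. Hence the second derivatives of $C$ along all gradient directions sum to $-2d^2LC$. Integration by parts on the group gives
$$\frac{\mathbb E[\nabla\widetilde C\cdot\nabla C]}{\mathbb E|\nabla C|^2}=\frac{\mathbb E[\widetilde CC]}{\mathbb E[C^2]}.$$
The cost $C$ is a mean-zero function of $\psi_L$ with $\mathbb E[C^2]=1/(d+1)$. Theorem 1 gives $|\mathbb E[\widetilde CC]|\le\varepsilon\,\mathbb E|C|\le\varepsilon/\sqrt{d+1}$. ∎

From now on, $R(V)\in O(4^m)$ denotes conjugation by $V$ in the logical Pauli basis, normalized using the ordinary trace. Then
$$C=2^{m/2}\langle v,R(V_L)\cdots R(V_1)u\rangle,\qquad u=|0^m\rangle\langle0^m|,\quad v=2^{-m/2}O.\tag{6}$$
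Both $u$ and $v$ are tensor products of real unit vectors.

*Remark 1.* Brandão, Harrow and Horodecki [19] show that $\mathrm{poly}(m,t)\log(1/\eta)$ random nearest-neighbor gates bring $\mathbb E[R(V)^{\otimes t}]$ within $\eta$ of its Haar value in operator norm. Take $t=2n$ and $\eta=d^{-2n}$, and use one such circuit per layer. Each fits in a polynomial-depth brickwork block, with unused gates set to the identity.

Let $\pi$ be the restriction of $R$ to traceless operators. This is the component $k=1$ of $\mathcal E_0$. Since $R$ is real, $|\phi|^{2n}$ is a matrix coefficient of $R^{\otimes2n}$ between unit vectors. The moment bound therefore increases by at most $1/d$. As $6(64n^5+1)\le(4n)^5$, Eq. (4) still holds. Supplementary Lemma 2, applied to $v$ and the traceless part of $u$, gives $|\mathbb E[C\widetilde C]|\le\sqrt d\,\varepsilon$.

The representation $R$ contains the trivial one, so the second moment of each layer is also within $\eta$ of its Haar value. For $L\ge2$ independent layers, the second moment is within $\eta^2$. Thus $\mathbb E[C^2]\ge1/(d+1)-d\eta^2\ge1/(3d)$. Substituting $\widetilde C=\lambda C$ finishes the proof. ∎

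*Remark 2.* Divide the layers into consecutive groups of $2k+1$. Set every ideal layer to the identity except the middle one of each complete group. This cannot decrease the contrast. Each physical group, including its internal noise, is now a unital channel depending on one free layer. Absorb any leftover layers into $\widetilde O$ and apply Theorem 1. ∎

## Supplementary Note 4 - Proofs of Proposition 1 and Corollary 2

For part (a), let the seed consist of independent Haar unitaries $G_0,\dots,G_L$. Use the input $G_0|0^m\rangle$, the layers $G_lV_lG_{l-1}^\dagger$, and the observable $G_LOG_L^\dagger$. Each noise round is then twirled independently. By Schur's lemma it acts on traceless operators as its mean eigenvalue there, which is $((1+3q)^m-1)/(4^m-1)$.

The remaining constructions use qubits as bits $x_j\in\{\pm1\}$, in the eigenbasis of a Pauli operator $\sigma$ with $|q_\sigma|=q$. If $q_\sigma<0$, flip all bits before each noise round. We may thus assume that $\mathcal N=q^W$ on diagonal operators.

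For part (b), use (6), put $u_0=u$, and draw $u_1,\dots,u_L$ independently and uniformly from the unit sphere of $\mathbb R^N$, where $N=4^m$. Start with $x=1$. Flip the bit in layer $l$ if $\langle u_l,R(V_l)u_{l-1}\rangle<0$, and measure $\langle v,u_L\rangle x$.

For a uniform unit vector $y$ and a fixed unit vector $w$, symmetry gives $\mathbb E[y\operatorname{sgn}\langle y,w\rangle]=\mu w$. By Hölder's inequality,
$$\mu=\mathbb E|y_1|\ge\frac{(\mathbb Ey_1^2)^{3/2}}{(\mathbb Ey_1^4)^{1/2}}\ge\frac1{\sqrt{3N}}.$$
Averaging over $u_L,\dots,u_1$ in turn yields $\widetilde C=q^{L+1}\mu^L2^{-m/2}C$. ∎

Corollary 2 follows from Theorem 1 and Proposition 1, since unused qubits can be ignored. The comparison of constants uses $(1+3q)/4\ge q^{3/4}$. ∎

## Supplementary Note 5 - Proof of Theorem 3(a)

Let $O=Z^{\otimes m}$. Choose each layer to be a product of independent, uniformly random single-qubit Clifford gates. Let $\pi$ be their action on the span of the $3^m$ Pauli strings of full weight. It is an outer tensor product of irreducible representations, so it is irreducible.

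Let $e$ be the basis vector for $Z^{\otimes m}$. Then $C=\langle e,\pi(V)e\rangle$. This equals each of $\pm1$ with probability $3^{-m}/2$, and is zero otherwise. Consequently,
$$\Gamma\le3^m\,\mathbb E[C\widetilde C].\tag{7}$$

By Schur orthogonality, the functions $3^{m/2}\pi_{ij}$ are orthonormal. For $0<z<1$, Bessel's inequality in the Hilbert–Schmidt norm of maps on $\mathcal H$ gives
$$\|z^{W/2}T_l\|^2\le\sum_{i,j}\big\|\mathbb E[\pi_{ij}\,z^{W/2}\mathcal U_l]\big\|_{\rm HS}^2\le3^{-m}\,\mathbb E\|z^{W/2}\mathcal U_l\|_{\rm HS}^2\le3^{-m}(1+3z)^n.$$
The last step uses $\|\mathcal U_l\|\le1$ and $\operatorname{Tr}z^W=(1+3z)^n$.

Take $z=m/(6n)$. The right side is at most $(\sqrt e/3)^m\le e^{-m/2}$. Write $q^W=z^{tW/2}$, with $t=2\ln(1/q)/\ln(6n/m)$. Equation (2) and Supplementary Lemma 3 give
$$\|\mathcal NT_l\|\le\|q^WT_l\|\le e^{-(m/4)\min\{1,t\}}.$$
Supplementary Lemma 2 and (7) now prove the bound.

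For $O=Z_1$, fix the last $m$ ideal layers to perform the CNOT ladder $m\to m-1\to\dots\to1$, with one idle layer to align the brickwork. Measuring $Z_1$ after the ladder measures $Z^{\otimes m}$ before it. The corresponding physical layers have fixed parameters. They can be absorbed into $\widetilde O$ without increasing its operator norm. ∎

## Supplementary Note 6 - Proofs of Theorem 2, Theorem 3(b) and Corollary 3

Let $x_1,\dots,x_r$ be independent uniform signs, and let $g$ be a standard Gaussian. Let $e_r$ be the minimum of $\mathbb E(r^{-1/2}\sum_jx_j-g)^2$ over couplings, and put $\gamma_r=1-2e_r$. The coupling $x_1=\operatorname{sgn}g$ gives $\gamma_1\ge4\sqrt{2/\pi}-3>1/6$. The central limit theorem and equality of second moments give convergence in quadratic Wasserstein distance, so $\gamma_r\to1$.

**Supplementary Lemma 6 (Storing and rotating a vector).** *Suppose $\gamma_r>0$. For unit vectors $u,v\in\mathbb R^N$ and matrices $R_1,\dots,R_L\in O(N)$, there is a circuit of the form (1) on $Nr$ qubits, whose $l$-th layer depends only on $R_l$ and the seed, with expectation*
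$$\lambda\,\langle v,R_L\cdots R_1u\rangle,\qquad\lambda\ge\frac{(q\gamma_r)^{L+2}}{Nr}.$$
*The number $\lambda$ does not depend on $u$, $v$ or the $R_l$. Given the seed, every layer is unitary.*

*Proof.* Assume first that $L$ is even. We identify diagonal states with densities relative to the uniform measure on $\{\pm1\}^{Nr}$. Define $a(x)\in\mathbb R^N$ by $a_i(x)=r^{-1/2}\sum_jx_{ij}$. The functions $a_i$ are orthonormal and have weight one, and $|a(x)|\le\sqrt{Nr}$.

*An approximate rotation.* Couple $x$ to a standard Gaussian $g\in\mathbb R^N$, coordinate by coordinate, so that $\mathbb E|a(x)-g|^2=Ne_r$. For $S\in O(N)$, define a Markov operator $K(S)$ as follows. Given $x$, sample $g$ from its conditional law. Then sample $x'$ from the conditional law of the bits at the Gaussian value $Sg$.

Since $Sg$ is standard Gaussian, $K(S)$ is doubly stochastic. By Birkhoff's theorem it is a mixture of permutations, which the seed can select. Reversing the construction shows that $K(S)^*=K(S^T)$. For uniform $x$, the triangle inequality gives $\mathbb E|a(x')-Sa(x)|^2\le4Ne_r$. Hence
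$$\mathbb E\langle a(x'),Sa(x)\rangle\ge N\gamma_r.\tag{8}$$

*Exact proportionality.* Include independent Haar matrices $Q_0,\dots,Q_L\in O(N)$ in the seed, and put $S_l=Q_lR_lQ_{l-1}^T$. Use the input density $1+\langle Q_0u,a\rangle/\sqrt{Nr}$, the layers $K(S_l)$, and the observable $\langle Q_Lv,a\rangle/\sqrt{Nr}$. The constant part of the density contributes zero. The expectation is therefore
$$\frac1{Nr}\,\mathbb E\langle Q_Lv,YQ_0u\rangle,\qquad Y_{ij}=\langle a_i,\mathcal NK(S_L)\cdots\mathcal NK(S_1)\mathcal Na_j\rangle.$$
For any fixed $R_1,\dots,R_L$, the matrices $Q_0,S_1,\dots,S_L$ are independent and Haar distributed. Write $S=S_L\cdots S_1$ and $R=R_L\cdots R_1$, so that $Q_L=SQ_0R^T$. Averaging over $Q_0$ replaces $Q_0^TS^TYQ_0$ by $\operatorname{Tr}(S^TY)I/N$. The expectation becomes $\lambda\langle v,Ru\rangle$, where
$$\lambda=\frac{\mathbb E\operatorname{Tr}(S^TY)}{N^2r}.$$

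*The size of $\lambda$.* Let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. Define
$$\Phi=N^{-1/2}\sum_ib_i\otimes a_i,\qquad M=q^{W/2}\,\mathbb E[S_1\otimes K(S_1)]\,q^{W/2}.$$
The vector $\Phi$ has norm one, and $W\Phi=\Phi$. Independence gives $\lambda=\frac q{Nr}\langle\Phi,M^L\Phi\rangle$.

The operator $M$ is self-adjoint, because $S_1^T$ is also Haar distributed. Equation (8) gives $\langle\Phi,M\Phi\rangle\ge q\gamma_r$. Since $L$ is even, Jensen's inequality for the spectral measure of $M$ yields $\langle\Phi,M^L\Phi\rangle\ge(q\gamma_r)^L$.

For odd $L$, append $R_{L+1}=I$. Merge the last two layers, including the random bit flips between them, into one mixture of permutations. This gives the stated bound in both cases. ∎

*Theorem 2.* Choose $r$ with $q\gamma_r\ge q'$, and apply the lemma to (6) with $N=4^m$. The visibility is at least $2^{-5m/2}(q')^{L+2}/r$, and $2^{5/2}<6$. ∎

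*Theorem 3(b).* Divide the line into $B=\lceil m/b\rceil$ intervals of sizes $m_j\le b$. A gate crossing a boundary acts on Pauli coefficients by an orthogonal matrix $R$ on $\mathbb R^4\otimes\mathbb R^4$.

The sixteen matrices $A_\alpha\in\{I,X,Z,XZ\}^{\otimes2}$ are real orthogonal and form an orthogonal basis of the $4\times4$ matrices. In the expansion $R=\sum c_{\alpha\beta}A_\alpha\otimes A_\beta$ we have $\sum c_{\alpha\beta}^2=1$, and hence $\sum|c_{\alpha\beta}|\le16$. Thus $R/16$ is an average of matrices $\pm A_\alpha\otimes A_\beta$. At a boundary that no gate crosses, insert a random sign of mean $1/16$.

Using fresh seed variables in each layer, we obtain random matrices $R_{l,j}\in O(4^{m_j})$, depending only on $\theta_l$ and the seed, such that
$$\mathbb E\bigotimes_jR_{l,j}=16^{-(B-1)}R(V_l).$$
Run Supplementary Lemma 6 with $r=1$ on a separate register for each interval, with independent internal seeds. Measure the product of the observables. This uses $\sum_j4^{m_j}\le4^bm$ qubits.

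Conditionally on the $R_{l,j}$, the expectation factorizes over registers. Averaging over the layers and using (6) gives $\widetilde C=\lambda C$, with
$$\lambda=2^{-m/2}\,16^{-(B-1)L}\prod_j\lambda_j\ge2^{-5m/2}\,16^{-BL}(q/6)^{B(L+2)}\ge6^{-m}(q/96)^{B(L+2)}.\qquad∎$$

*Corollary 3.* In part (b), take $b=\lfloor\log_4(n/m)\rfloor$, which lies between $1$ and $m$. This gives $\ln(1/\lambda)=O(m+mL/\ln(n/m))$. For large $A$, part (a) gives $\ln(1/\Gamma^*)\ge\Omega(mL/\ln(n/m))-O(m)$ for both observables. The terms $O(m)$ are absorbed once $L\ge A\ln n$ with $A$ sufficiently large. ∎

## Supplementary Note 7 - Proof of Proposition 2

Suppose Alice holds a unit vector in $\mathbb R^d$, and Bob holds a subspace $H$ of dimension $d/2$. The vector is promised to lie in $H$ or in $H^\perp$. Klartag and Regev [12, Theorem 4.2] prove that any measurable, bounded-error classical protocol deciding which case holds needs $\Omega(d^{1/3})$ bits, even with interaction and shared randomness.

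Alice chooses $V_1$ to prepare her vector. Bob chooses $V_L$ to map the complex span of $H$ onto the $+1$ eigenspace of $O$. All other ideal layers are the identity. The value $C=\pm1$ answers their problem. They simulate each run of the procedure as follows.

Alice can compute $f_{L_0}$. Both parties know the map
$$\mathcal M=\mathcal N\mathcal U_{L-1}\cdots\mathcal U_{L_0+1}\mathcal N,$$
which contains at least $L_0$ noise rounds. Put $\eta=1/(50s)$, and choose the integer $w\ge0$ with $(4n)^w\le1/\eta<(4n)^{w+1}$. Let $\Pi$ project onto Pauli strings of weight at most $w$. Its rank is at most $(4n)^w$.

In the first $L_0$ noise rounds of $\mathcal M$, successively replace $\mathcal N$ by $(1-\Pi)\mathcal N$. Each replacement changes the product by a map of rank at most $1/\eta$. The final product has norm at most $q^{(w+1)L_0}\le\eta$. Hence $\mathcal Mf_{L_0}$ lies within $\sqrt2\eta$ of a subspace of dimension at most $L_0/\eta$ that both parties know.

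Alice projects onto this subspace and sends the nearest point of an $(\eta/2)$-net of its ball of radius $\sqrt2$. This takes $O(L_0s\log(2s))$ bits and specifies $\mathcal Mf_{L_0}$ to within $2\eta$. Bob projects the point onto the convex set of states rescaled by $2^n$, which cannot increase the error. He simulates the last layer, noise round and measurement, and returns the $n$-bit outcome.

Since $\|\rho-\rho'\|_1\le\|2^n(\rho-\rho')\|$, each run has total variation error at most $\eta$, whatever the earlier outcomes. The protocol succeeds with probability at least $3/4-1/50>2/3$. It follows that
$$L_0s^2\log(2s)+sn=\Omega(2^{m/3}).$$
For fixed $q$ and $n=2^{o(m)}$, this gives $s\ge2^{(1/6-o(1))m}$. ∎

## References

1. S. Wang, E. Fontana, M. Cerezo, K. Sharma, A. Sone, L. Cincio and P. J. Coles, *Noise-induced barren plateaus in variational quantum algorithms*, arXiv:2007.14384 (the version with $c=1/(2\ln2)$).
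2. A. Deshpande et al., *Tight bounds on the convergence of noisy random circuits to the uniform distribution*, arXiv:2112.00716.
3. Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer and J. Eisert, *Exponentially tighter bounds on limitations of quantum error mitigation*, arXiv:2210.11505.
4. K. Tsubouchi, T. Sagawa and N. Yoshioka, *Universal cost bound of quantum error mitigation based on quantum estimation theory*, arXiv:2208.09385.
5. R. Takagi, H. Tajima and M. Gu, *Universal sampling lower bounds for quantum error mitigation*, arXiv:2208.09178.
6. D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan, *Limitations of noisy reversible computation*, arXiv:quant-ph/9611028.
7. J. Emerson, R. Alicki and K. Życzkowski, *Scalable noise estimation with random unitary operators*, J. Opt. B 7, S347 (2005).
8. D. Aharonov, X. Gao, Z. Landau, Y. Liu and U. Vazirani, *A polynomial-time classical algorithm for noisy random circuit sampling*, STOC (2023).
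9. Y. Shao, Z. Zhao, S. Cheng and Z. Liu, *Complexity of tensor network simulation for noisy quantum circuits*, arXiv:2606.00474.
10. S. T. Merkel, E. J. Pritchett and B. H. Fong, *Randomized benchmarking as convolution*, Quantum 5, 581 (2021).
11. H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16, 1050 (2020).
12. B. Klartag and O. Regev, *Quantum one-way communication is exponentially stronger than classical communication*, arXiv:1009.3640.
13. C. Moore and A. Russell, *Approximate representations, approximate homomorphisms, and low-dimensional embeddings of groups*, SIAM J. Discrete Math. 29 (2015).
14. J. Kilian, *Founding cryptography on oblivious transfer*, STOC (1988).
15. K. Mitarai and K. Fujii, *Constructing a virtual two-qubit gate by sampling single-qubit operations*, New J. Phys. 23, 023021 (2021).
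16. C. Hirche, C. Rouzé and D. Stilck França, *On contraction coefficients, partial orders and approximation of capacities for quantum channels*, Quantum 6, 862 (2022).
17. W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*, Ch. 12 (Springer, 1980).
18. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Ch. 5 (Springer, 2014).
19. F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, *Local random quantum circuits are approximate polynomial-designs*, Commun. Math. Phys. 346, 397 (2016).
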